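# THE WORST-CASE ERROR OF MONTE CARLO VALUE FUNCTION ITERATION IN MONOTONE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone dynamic programs with rewards in $[0,1]$ and effective horizon $H=1/(1-\rho)$, solved by value function iteration on one fixed sample of $n$ shocks. For a continuously distributed scalar shock, the worst-case expected sup-norm error, as a fraction of $H$, is
$$(1+o(1))\Big(1+\frac{8n}{H\log H}\Big)^{-1/2}$$
as $H\to\infty$, uniformly in $n$. For $k$ independent, continuously distributed shocks, we find the worst-case error of every positive quadrature rule up to constants. The best rule with $n$ nodes has error of order $\min\{1,\sqrt H\,n^{-1/k}\}$. Monte Carlo attains this order if and only if $k\ge3$.

KEYWORDS: Value iteration, Monte Carlo, monotonicity, lower bounds.

## 1. INTRODUCTION

Many dynamic programs in economics are monotone: a higher state is better, and a higher shock leads to a higher state. Many also have a discount factor $\rho$ close to one. To solve them by value function iteration (VFI), one usually replaces the shock distribution with a distribution on $n$ points. The choice of $n$ should reflect both the accuracy required and the effective horizon $H=1/(1-\rho)$.

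Pál and Stachurski (n.d., 2013), henceforth PS, take these points to be one random sample, held fixed across iterations. For monotone models with a scalar shock, their proposition 6.3 gives the rate $n^{-1/2}$ with no restriction on the dimension of the state or the action. Measure errors as a fraction of $H$, the largest value attainable with rewards in $[0,1]$. Their argument then gives a bound of order $H/\sqrt n$, which asks for about $H^2$ draws.

In this paper we determine how far that bound can be improved. Theorem 4.1 gives the worst-case error, including its constant, as $H\to\infty$. It implies that expected relative error $\epsilon\in(0,1)$ can be guaranteed with
$$n\sim\frac{1-\epsilon^2}{8\epsilon^2}\,H\log H$$
draws, and not with fewer. The formula survives function approximation by monotonicity-preserving averagers.

Two features of the PS algorithm can undo this gain. If the final policy is computed with the exact integral, its worst-case loss is of order $\min\{1,H/\sqrt n\}$. If the approximation operator is only nonexpansive and monotonicity-preserving, the order $H/\sqrt n$ for the value error is sharp.

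We also compare Monte Carlo with other ways of choosing nodes and nonnegative weights. With $k$ independent, continuously distributed shocks, the worst-case errors have the following orders, each capped at one.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Monte Carlo | $\sqrt{H\log H/n}$ | $\sqrt{H/n}\,\log H\,(\log (n+1))^{3/4}$ | $\sqrt H\,n^{-1/k}$ |
| Best $n$-node rule | $\sqrt H/n$ | $\sqrt{H/n}$ | $\sqrt H\,n^{-1/k}$ |

The models in our lower bounds may depend on $H$ and $n$, so a particular model can do better.

The closest horizon-explicit results concern finite models with independent samples at each state-action pair. Following Azar, Munos and Kappen (2013), Zurek and Chen (2026) obtain the sharp order $\sqrt{H\log(SA)/n}$ for $S$ states and $A$ actions. That bound is vacuous for continuous states. With a monotone scalar shock, we find that $\log H$ replaces $\log(SA)$ and cannot be removed.

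For continuous models, Chen, Isik and Milz (2026) prove functional limit theorems at a fixed discount factor, with a monotone case among their applications. Shapiro and Cheng (2021) argue from asymptotics that the sample size needed for a given relative error is insensitive to discounting. Our results show that such insensitivity does not hold uniformly over monotone models. For a single integral of a monotone function, the rate $n^{-1/k}$ is due to Papageorgiou (1993). Other borrowed tools are credited where they are used.

Section 2 collects preliminaries and section 3 describes the model. Section 4 treats scalar shocks, and section 5 adds function approximation. Section 6 covers general rules and vector shocks. Section 7 concludes, and section 8 contains the deferred proofs.

## 2. PRELIMINARIES

Throughout, $H\ge2$ and $\beta:=1-\rho=1/H$. Let $\phi$ be the uniform distribution on $\mathbb U:=(0,1)^k$, and let $\phi_n$ be the empirical distribution of IID draws $U_1,\dots,U_n$ from $\phi$. We write $\nu(f)$ for $\int f\,d\nu$ and $\|\cdot\|$ for the supremum norm. Where measurability is in doubt, $\mathbf E$ is outer expectation. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on $k$, unless stated otherwise.

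"Increasing" means weakly increasing in the coordinatewise order. An *up-set* is a Borel set whose indicator is increasing. We write $\nu\preceq\psi$ if $\nu(f)\le\psi(f)$ for all bounded increasing Borel $f$. Define
$$\Lambda(\theta):=\frac{\theta}{\sqrt{8+\theta^2}},\qquad \mathscr D(\psi):=\sum_{t\ge0}\beta\rho^t\,\mathrm{TV}(\psi^{\otimes t},\phi^{\otimes t}),$$
where TV is total variation distance. The function $\Lambda$ is increasing and concave on $[0,\infty)$. Also, $|\mathscr D(\psi)-\mathscr D(\psi')|\le H\,\mathrm{TV}(\psi,\psi')$.

LEMMA 2.1 *If $\phi(h)=0$, $|h|\le\eta\le1/2$ and $s^2=\phi(h^2)$, then*
$$\mathscr D((1+h)\phi)\le\Lambda(\sqrt H s)+C\eta(1+Hs^2).$$

The proof is in section 8. The next lemma applies theorem 2.2 and corollary 2.3 of Soloff, Guntuboyina and Pitman (2019), which rest on an identity of Sparre Andersen, to the empirical distribution function.

LEMMA 2.2 *Let $k=1$ and $Q_\ell:=\phi_n((0,\ell])/\ell-1$. Let $g$ be the slope of the greatest convex minorant of the empirical distribution function on $[0,1]$. Let $g_m$ be the increasing least squares fit to the histogram density with $m$ equal cells. For Borel $q\ge0$,*
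$$\mathbf E\,\phi(q(g-1))=\int_0^1\mathbf E\,q(Q_\ell)\,d\ell,\qquad \mathbf E\,\phi(q(g_m-1))=\frac1m\sum_{j=1}^m\mathbf E\,q(Q_{j/m}).$$

Binomial moments give $\mathbf EQ_\ell^2=(1-\ell)/(n\ell)$, and $\mathbf EQ_\ell^4\le4/(n\ell)^2$ when $n\ell\ge1$.

For vector shocks, let $Z_N:=N\sup_A|\phi_N(A)-\phi(A)|$, where $A$ ranges over up-sets.

LEMMA 2.3 *If $k=2$, then $\mathbf EZ_N\asymp\zeta(N):=\sqrt N(\log(N+1))^{3/4}$. If $k\ge3$, then $\mathbf EZ_N\lesssim\zeta(N):=N^{1-1/k}$.*

The first claim is the up-right matching theorem of Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988). The expected number of unmatched points, which those papers estimate, is comparable to $\mathbf EZ_N$ by Hall's theorem and symmetrization. The second claim is also known, and section 8 includes a short proof.

## 3. SET UP

### 3.1. The Model

A model consists of a compact state space $\mathbb X\subset\mathbb R^d$, a compact metric action space, and a continuous feasible correspondence $\Gamma$ with nonempty compact values. It has a continuous reward $r(x,a)\in[0,1]$ and a transition function $F(x,a,u)\in\mathbb X$ that is continuous in $(x,a)$ and Borel in $u$. As in section 6.3 of PS, the model is *monotone* if

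(i) for $x\le x'$, we have $\Gamma(x)\subset\Gamma(x')$, and also $r(x,a)\le r(x',a)$ and $F(x,a,u)\le F(x',a,u)$ for all $a\in\Gamma(x)$ and all $u$;

(ii) $F$ is increasing in $u$.

Let $\mathscr M_k$ be the class of monotone models with shocks in $(0,1)^k$, with $d$ unrestricted. Uniformity of $\phi$ is a normalization. By the quantile transformation, our upper bounds cover any shock with independent coordinates. Our lower bounds hold whenever these coordinates have continuous distributions.

### 3.2. Value Function Iteration

For a probability measure $\nu$ on $\mathbb U$, set
$$T_\nu v(x):=\max_{a\in\Gamma(x)}\Big\{\beta r(x,a)+\rho\int v[F(x,a,u)]\,\nu(du)\Big\}.$$
The factor $\beta$ puts values in $[0,1]$. Multiplying by $H$ restores the units of PS.

The operator $T_\nu$ is an order-preserving contraction of modulus $\rho$, and it maps increasing functions to increasing functions. Its fixed point $V_\nu$ is therefore increasing. Moreover, $T_\nu w\le w$ implies $V_\nu\le w$, and $T_\nu w\ge w$ implies $V_\nu\ge w$.

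Write $V:=V_\phi$ and $V_n:=V_{\phi_n}$, so that $V_n$ is the limit of random VFI. For a Borel policy $\sigma$, let $T_{\sigma,\nu}$ be the operator with the action fixed at $\sigma(x)$. Let $V_{\sigma,\nu}$ be its fixed point, and put $V_\sigma:=V_{\sigma,\phi}$. The worst-case error of a possibly random $\nu$ is
$$e(\nu):=\sup_{\mathscr M_k}\mathbf E\|V_\nu-V\|.$$

## 4. RANDOM VFI

In this section $k=1$ and $\theta:=\sqrt{H\log H/n}$.

THEOREM 4.1 *As $H\to\infty$,*
$$\sup_{n\ge1}\Big|\frac{e(\phi_n)}{\Lambda(\theta)}-1\Big|\to0 .$$
*The same holds if only models with $\mathbb X=[0,1]$ are allowed.*

The proof uses three lemmas. The first combines comparison by stochastic order (Müller, 1997) with a simulation argument (Kearns and Singh, 2002).

LEMMA 4.1 *Suppose $\psi'\preceq\nu\preceq\psi$, and let $\sigma$ attain the maximum in $T_\nu V_\nu$. Then*
$$V-\mathscr D(\psi')\le V_\nu\le V_\sigma+\mathscr D(\psi)\le V+\mathscr D(\psi).$$

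PROOF: The map $u\mapsto V_\nu[F(x,a,u)]$ is increasing, so $V_\nu=T_{\sigma,\nu}V_\nu\le T_{\sigma,\psi}V_\nu$. Iterating gives $V_\nu\le V_{\sigma,\psi}$. Under a fixed policy, the reward at date $t$ is a $[0,1]$-valued function of the first $t$ shocks. Hence $\|V_{\sigma,\psi}-V_\sigma\|\le\mathscr D(\psi)$.

Similarly, if $\sigma^*$ is optimal under $\phi$, then $V_\nu\ge T_{\sigma^*,\psi'}V_\nu$. Therefore $V_\nu\ge V_{\sigma^*,\psi'}\ge V-\mathscr D(\psi')$. *Q.E.D.*

The second lemma measures how profitable a fair monotone bet can look in the sample. Divide $(0,1)$ into $m:=\lfloor H/(\log H)^2\rfloor$ equal cells. Let $\mathbb A$ be the compact set of increasing functions that are constant on cells and satisfy $\phi(f)=0$ and $\phi(f^2)=1$. Every $f\in\mathbb A$ has $|f|\le\sqrt m$. Let $f^*$ maximize $\phi_n(f)$ over $\mathbb A$, and put
$$\mu:=\max\{\phi_n(f^*),0\},\qquad \delta:=\max_{\text{cells }I}|m\phi_n(I)-1|.$$

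LEMMA 4.2 *If $H\to\infty$ with $n/H$ bounded away from zero, then $\sqrt H\mu/\theta\to1$ in probability and $\mathbf E\delta=o(\min\{1,\theta\})$.*

The third lemma turns such a bet into an error. Given an increasing $f$ with $\phi(f)=0$ and $|f|\le1/2$, the *betting model* has
$$\mathbb X=[0,1],\qquad r(x)=x,\qquad F(x,u)=x+x(1-x)f(u).$$
It is monotone and $V(x)=x$. Both facts remain true if the controller chooses $f$ from a finite set, or from a suitable multiple of $\mathbb A$.

LEMMA 4.3 *For any $k$, suppose that $K\ge1$ satisfies*
$$(H-1)\big(|\nu(f)|-2\nu(f^2)\min\{1,K-1\}\big)\ge K-1.$$
*Then $\|V_\nu-V\|\ge(\sqrt K-1)/(\sqrt K+1)$ in the betting model. If $\nu(f)\ge0$, the same holds when $f$ is one of several available bets.*

Lemmas 4.2 and 4.3 are proved in section 8.

PROOF OF THEOREM 4.1: It suffices to consider sequences with $H\to\infty$ and $\theta\to\theta_0\in[0,\infty]$.

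*Step 1: the upper bound.* This is trivial if $\theta_0=\infty$, since errors are at most one. Otherwise $\eta:=\sqrt{H/n}=\theta/\sqrt{\log H}$ is $o(\Lambda(\theta))$.

The function $g$ of lemma 2.2 is a probability density. Its distribution function lies below the empirical one, so $\phi_n\preceq g\phi$. Let $h$ be $g-1$ truncated to $[-\eta,\eta]$, and put $s^2:=\phi(h^2)$ and $b:=\phi(|g-1-h|)$. Lemma 2.2 gives
$$\mathbf Es^2\le\int_0^1\min\Big\{\frac1{n\ell},\eta^2\Big\}d\ell=\frac{1+\log H}{n},\tag{1}$$
$$\mathbf Eb\le\int_0^\beta\frac{d\ell}{\sqrt{n\ell}}+\int_\beta^1\frac{4\,d\ell}{\eta^3n^2\ell^2}\le\frac6{\sqrt{nH}}.\tag{2}$$
Since $|\phi(h)|\le b$, the measure $(1+h-\phi(h))\phi$ is within $b$ of $g\phi$ in total variation. Applying lemma 2.1 to $h-\phi(h)$, we obtain
$$\mathscr D(g\phi)\le\Lambda(\sqrt Hs)+R,\qquad R:=C\eta(1+Hs^2)+Hb,\qquad \mathbf ER=O(\eta).\tag{3}$$

Next we show that $s$ concentrates. When $\mu>0$,
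$$\mu\le\phi((g-1)f^*)\le s+\sqrt m\,b .$$
By (2) and lemma 4.2, $\xi:=\sqrt Hs/\theta$ satisfies $\mathbf E(1-\xi)_+\to0$. By (1), $\mathbf E\xi\le1+o(1)$. Hence $\mathbf E|\xi-1|\to0$.

The reflection $u\mapsto1-u$ yields a density $g'$ with $g'\phi\preceq\phi_n$. It satisfies (3) with a pair $(s',R')$ distributed like $(s,R)$. Lemma 4.1 and Jensen's inequality now give, for every model,
$$\mathbf E\|V_n-V\|\le\Lambda\big(\sqrt H\,\mathbf E\max\{s,s'\}\big)+O(\eta)\le(1+o(1))\Lambda(\theta).$$

*Step 2: the lower bound when $\theta_0<\infty$.* We construct a model in which all actions are equally good, but the sample makes one of them look better.

Let $\alpha:=\sqrt{8+\theta_0^2}$. Let $Y^+$ and $Y^-$ be independent, with $Y^\pm$ distributed as a standard Brownian motion with drift $\pm\theta_0/2$, stopped at an independent exponential time of mean one. Then $Y^+$ and $-Y^-$ both have density $(2/\alpha)\exp(\theta_0y/2-\alpha|y|/2)$. Thus $Y^++Y^-$ has a bounded continuous density, whose value at zero is
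$$\frac4{\alpha^2}\Big(\frac1{\alpha-\theta_0}+\frac1{\alpha+\theta_0}\Big)=\frac1\alpha.\tag{4}$$

Fix $\epsilon>0$. In this step, constants may depend on $\epsilon$ and $\theta_0$. Put
$$r_\epsilon(x):=\tfrac12+\tfrac1\pi\arctan(x/\epsilon),\qquad W(x):=\mathbf E\,r_\epsilon(x+Y^-).$$
The resolvent equation is $W+\theta_0W'/2-W''/2=r_\epsilon$. For $1\le j\le4$ we have $|r_\epsilon^{(j)}(x+v)|\le C(1+v^2)r_\epsilon'(x)$, and hence
$$|W^{(j)}(x+v)|\le Cr_\epsilon'(x)\qquad(|v|\le1).\tag{5}$$

Take the state space $[-\infty,\infty]$, identified with $[0,1]$ by an increasing homeomorphism, and the action space $\mathbb A$. Define
$$F(x,f,u):=x+y_f(u),\qquad y_f:=\frac f{\sqrt H}-\frac{\theta_0}{2H},$$
$$r(x,f):=W(x)-(H-1)\int\big[W(x+y_f(u))-W(x)\big]\phi(du).$$
Uniformly in $f$, we have $\sup|y_f|\to0$, $H\phi(y_f)=-\theta_0/2$ and $H\phi(y_f^2)\to1$. Taylor's theorem and (5) give
$$\partial_xr=W'+\tfrac{\theta_0}2W''-\tfrac12W'''+o(1)\,r_\epsilon'=(1+o(1))\,r_\epsilon'$$
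uniformly in $(x,f)$. For large $H$, therefore, $r$ increases from $0$ to $1$. It is jointly continuous at $x=\pm\infty$ by (5), so the model is in $\mathscr M_1$. By the definition of $r$, every action satisfies the Bellman equation for $W$ with equality. Hence $V=W$.

Suppose $\mu>0$. Let $P$ and $P_n$ be the transition operators of the constant action $f^*$ under $\phi$ and $\phi_n$. Since $\beta r(\cdot,f^*)=(I-\rho P)W$,
$$V_n\ge(I-\rho P_n)^{-1}(I-\rho P)W=W+\rho(I-\rho P_n)^{-1}(P_n-P)W.$$
Expand $W$ to first order around $x-\theta_0/(2H)$. The remainder is constant on cells and at most $C(f^*)^2/H$ in absolute value, so
$$(P_n-P)W(x)\ge\frac\mu{\sqrt H}\,W'\Big(x-\frac{\theta_0}{2H}\Big)-\frac{C\delta}H .$$
Let $(X_t)$ be the random walk with kernel $P_n$ started at zero. Let $\tau$ be independent of it, with $\mathbf P\{\tau=t\}=\beta\rho^t$. Then
$$V_n(0)-V(0)\ge\rho\big(\sqrt H\mu\,J-C\delta\big),\qquad J:=\mathbf E\Big[W'\Big(X_\tau-\frac{\theta_0}{2H}\Big)\,\Big|\,U_1,\dots,U_n\Big].$$

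By lemma 4.2, the steps of the walk have conditional mean $(\theta_0/2+o_{\mathbf P}(1))/H$ and second moment $(1+o_{\mathbf P}(1))/H$. They are also uniformly $o(1)$. The conditional characteristic function of $X_\tau$ therefore converges in probability to $(1-i\lambda\theta_0/2+\lambda^2/2)^{-1}$, which is that of $Y^+$. Hence $J\to\mathbf EW'(Y^+)$ in probability. Lemma 4.2 and Fatou's lemma give
$$\liminf e(\phi_n)/\theta\ge\mathbf EW'(Y^+)=\mathbf E\,r_\epsilon'(Y^++Y^-).$$
As $\epsilon\downarrow0$, the right side tends to $1/\alpha$ by (4). This is the limit of $\Lambda(\theta)/\theta$.

*Step 3: the lower bound when $\theta_0=\infty$.* We need $e(\phi_n)\to1$. By lemma 4.3, it suffices to find an available bet $f$ with $H(\phi_n(f)-2\phi_n(f^2))\to\infty$ in probability. After passing to a subsequence, there are two cases.

If $n/H\to0$, put $p:=(nH)^{-1/2}$ and $f(u):=(\mathbb 1\{u>p\}-1+p)/2$. With probability tending to one, every draw exceeds $p$. The expression then equals $Hp(1-p)/2$, which diverges.

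If $n/H$ is bounded away from zero, offer the bets $\lambda\mathbb A$, where $\lambda:=\frac14\sqrt{\log H/n}$. They are uniformly $o(1)$. By lemma 4.2, the expression at $\lambda f^*$ equals $\theta^2(1/8+o_{\mathbf P}(1))$, which diverges. *Q.E.D.*

We turn to policies. Call $\sigma$ *sample-greedy* if it attains the maximum in $T_{\phi_n}V_n$, and *exact-greedy* if it attains the maximum in $T_\phi V_n$. Algorithm 2 of PS, iterated to its limit, returns an exact-greedy policy.

THEOREM 4.2 *Let $\mathscr L:=\sup_{\mathscr M_1}\mathbf E\|V-V_\sigma\|$. However ties are broken:*

1. *for sample-greedy policies, $(\frac1{10}-o(1))\Lambda(\theta)\le\mathscr L\le(2+o(1))\Lambda(\theta)$ as $H\to\infty$, uniformly in $n\ge H$;*
2. *for exact-greedy policies, $\mathscr L\asymp\min\{1,H/\sqrt n\}$ for all $H$ and $n$.*

In the worst case, then, it is better to keep using the sample at the last step. The proof is in section 8. Part 2 adapts the familiar example of loss amplification by greedy policies (see Singh and Yee, 1994).

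## 5. RANDOM FITTED VFI

We keep $k=1$. Let $L$ be a nonexpansive operator on the continuous functions on $\mathbb X$ that maps increasing functions to increasing functions. Let $\hat V$ and $\hat V_n$ be the fixed points of $LT_\phi$ and $LT_{\phi_n}$. In the spirit of Gordon (1995), call $L$ an *averager* if, in addition, $Lw(x)=\int w(z)\,\Pi(x,dz)$ for a Markov kernel $\Pi$.

THEOREM 5.1 *The supremum of $\mathbf E\|\hat V_n-\hat V\|$ over monotone models and averagers is $(1+o(1))\Lambda(\theta)$ as $H\to\infty$, uniformly in $n$. Piecewise linear interpolation on $[0,1]$ suffices for the lower bound.*

PROOF: The fixed point of $LT_{\sigma,\psi}$ is the value of $\sigma$ when the state is redrawn from $\Pi$ at the start of each period. After averaging over these redraws, the reward at date $t$ is again a $[0,1]$-valued function of $t$ shocks. Since $L$ preserves order and $\hat V_n$ is increasing, the proof of lemma 4.1 applies, and so does step 1 above.

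Conversely, $\|\hat V_n-V_n\|\le H\|LV_n-V_n\|$, and likewise for $\hat V$. For piecewise linear interpolation, these bounds vanish as the mesh shrinks. Bounded convergence and theorem 4.1 finish the proof. *Q.E.D.*

Under the assumptions of PS alone, the improvement fails, even when $L$ reproduces $V$ exactly.

PROPOSITION 5.1 *The supremum of $\mathbf E\|\hat V_n-\hat V\|$ over monotone models and all nonexpansive, monotonicity-preserving $L$ with $LV=V$ is of order $H/\sqrt n$.*

PROOF: Here $\hat V=V$, so $\|\hat V_n-V\|\le H\|T_{\phi_n}V-T_\phi V\|$. The last norm is at most the Kolmogorov distance between $\phi_n$ and $\phi$, whose mean is $O(n^{-1/2})$.

For the converse, take the betting model with $f(u)=\mathbb 1\{u>1/2\}-1/2$, and let $Lw(x):=x+w(1/2)-1/2$. Then $\hat V_n(x)=x+c$, where $c=\rho(c+\phi_n(f)/4)$. Thus $c=(H-1)\phi_n(f)/4$, and $\mathbf E|c|\asymp H/\sqrt n$. *Q.E.D.*

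## 6. RATES OF CONVERGENCE

We now allow any $k$ and return to VFI without function approximation. An *$n$-node rule* is a deterministic or random probability measure on $\mathbb U$ supported on at most $n$ points. It may depend on $H$ but not on the model. Discretization, Gaussian quadrature, Monte Carlo and quasi-Monte Carlo all give such rules.

### 6.1. General Rules

The dynamic problem reduces to a static one. Let $\mathscr K$ be the set of increasing Borel $f$ with $\phi(f)=0$, $|f|\le1$ and $\phi(f^2)\le\beta$. Put
$$\Delta(\nu):=\sup_{f\in\mathscr K}|\nu(f)|.$$

THEOREM 6.1 *For every rule $\nu$, we have $e(\nu)\asymp\mathbf E\min\{1,H\Delta(\nu)\}$, with absolute constants.*

PROOF: Write $\Delta=\Delta(\nu)$. The upper bound is a pathwise version of the total variance argument of Azar, Munos and Kappen (2013). We show that $\|V_\nu-V\|\le2c$, where $c:=H\Delta$, and may assume $c\le1/2$.

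If $h$ is increasing with values in $[0,1]$, then $(h-\phi(h))/\max\{1,\sqrt{H\operatorname{Var}_\phi h}\}\in\mathscr K$. Therefore
$$|\nu(h)-\phi(h)|\le\beta c+c\operatorname{Var}_\phi h.\tag{6}$$
The function $\Psi(t):=t-ct^2$ is increasing, concave and 1-Lipschitz on $[0,1]$. Take $h(u)=V[F(x,a,u)]$ and apply (6) to $\Psi(h)$:
$$\nu(\Psi(h))\le\phi(\Psi(h))+\beta c+c\operatorname{Var}_\phi h=\Psi(\phi(h))+\beta c.$$
Since $r\le\Psi(r)+c$, concavity gives
$$\beta r+\rho\,\nu(\Psi(h))\le\Psi(\beta r+\rho\,\phi(h))+2\beta c\le\Psi(V(x))+2\beta c.$$
Hence $V_\nu\le\Psi(V)+2c\le V+2c$. The same calculation with the convex function $\Psi(t)=t+c(1-t)^2$, at an action optimal under $\phi$, gives $V_\nu\ge V-2c$.

For the lower bound, fix $\epsilon\in(0,\beta)$ and divide $\mathbb U$ into $N^k$ equal cubes. For $f\in\mathscr K$, let $f^+$ and $f^-$ be its supremum and infimum on each cube, rounded up and down to multiples of $1/N$. These functions are increasing. The cubes lie on at most $kN^{k-1}$ diagonals, and along each diagonal the oscillations of $f$ sum to at most 2. For large $N$, therefore, $\phi(f^+-f^-)\le(2k+2)/N\le\epsilon$.

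The functions $(f^\pm-\phi(f^\pm))/4$ form a finite set $\{f_j\}\subset\mathscr K$ with $|f_j|\le1/2$. For every $\nu$, we have $\max_j|\nu(f_j)|\ge(\Delta-\epsilon)/4$. Consider the model with states $(x,j,-j)$, in which $j$ never changes and $x$ follows the betting model for $f_j$. It is monotone, because states with different $j$ are incomparable.

On the event $\Delta\ge2\epsilon$, some $f=f_j$ has $|\nu(f)|\ge\Delta/8$. The increasing functions $(f_+)^2$ and $-(f_-)^2$ lie in $\mathscr K$ after centering, so $\nu(f^2)\le\beta+2\Delta$. Take $K:=1+\min\{1,H\Delta\}/96$. Then $2\nu(f^2)(K-1)\le\Delta/16$, so lemma 4.3 applies and yields an error of at least $(K-1)/6$. Take expectations and let $\epsilon\downarrow0$. *Q.E.D.*

For example, a rule with equal weights $1/n$ misstates the probability of $\{u_1>1-1/(2n)\}$ by at least $1/(2n)$. The centered indicator of this set, multiplied by $\min\{1,\sqrt{2n/H}\}$, belongs to $\mathscr K$. Every such rule therefore has $e(\nu)\gtrsim\min\{1,H/n\}$.

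### 6.2. Optimal Rules and Vector Shocks

THEOREM 6.2 *The following hold for all $H\ge2$ and $n\ge1$.*

1. *For every $k$, the infimum of $e(\nu)$ over $n$-node rules is of order $\min\{1,\sqrt H\,n^{-1/k}\}$. A deterministic rule attains this order.*
2. *For $k\ge3$, $e(\phi_n)\asymp\min\{1,\sqrt H\,n^{-1/k}\}$.*
3. *For $k=2$, $e(\phi_n)\asymp\min\{1,\sqrt{H/n}\,\log H\,(\log(n+1))^{3/4}\}$.*

The proof is in section 8. With a scalar shock and fixed relative accuracy, Monte Carlo needs order $H\log H$ nodes, and every equal-weight rule needs at least order $H$. The rule constructed in the proof places many light nodes in the tails and needs only order $\sqrt H$.

## 7. CONCLUSION

In monotone models with a scalar shock, the $H/\sqrt n$ bound implicit in PS improves to $\Lambda(\sqrt{H\log H/n})$, and asymptotically no further. The improvement holds without function approximation or with averagers. Up to a constant, it passes to sample-greedy policies. With three or more independent shocks, no positive quadrature rule improves on the worst-case order of Monte Carlo.

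We have not treated shocks with dependent coordinates, signed weights, or nodes that adapt to the model.

## 8. REMAINING PROOFS

PROOF OF LEMMA 2.1: Assume $s>0$. Let $S_t$ be a sum of $t$ independent copies of $\xi:=\log(1+h(U_1))$. The total variation distance at date $t$ is $\mathbf Eq(S_t)$, where $q(x):=(1-e^x)_+$ is 1-Lipschitz. We have $|\xi|\le2\eta$. The mean of $\xi$ is $-s^2/2+O(\eta s^2)$, and its standard deviation is $s+O(\eta s)$.

By the mean central limit theorem (Goldstein, 2010), replacing $S_t$ with a normal variable of the same mean and variance changes the expectation of a 1-Lipschitz function by at most $\mathbf E|\xi-\mathbf E\xi|^3/\operatorname{Var}\xi\le4\eta$. Changing the mean to $-ts^2/2$ and the variance to $ts^2$ costs at most $C\eta(ts^2+s\sqrt t)$. Thus, with $G$ standard normal,
$$\mathbf Eq(S_t)\le\mathbf P\{|G|\le s\sqrt t/2\}+C\eta(1+ts^2).$$
The distribution $(\beta\rho^t)_{t\ge0}$ is stochastically dominated by the exponential distribution with mean $H$. Averaging the first term over $t$ therefore gives at most
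$$\mathbf E\exp(-4G^2/(Hs^2))=\Lambda(\sqrt Hs).$$
Averaging the second gives at most $C\eta(1+Hs^2)$. *Q.E.D.*

PROOF OF LEMMA 2.3 FOR $k\ge3$: For an up-set $A$, let $A_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $A$, with $A_{-1}=\emptyset$. Counting diagonals gives $\phi(A\setminus A_j)\le k2^{-j}$. The set $A_j$ determines $A_{j-1}$. It has at most $4^{2^{j(k-1)}}$ possible values, since each two-dimensional slice is described by a lattice path.

Choose $J$ with $2^{Jk}\le N<2^{(J+1)k}$. Bernstein's inequality and a union bound over the sets $A_j\setminus A_{j-1}$ give
$$\mathbf E\sup_A(\phi-\phi_N)(A)\lesssim2^{-J}+\sum_{j=0}^J\Big(\sqrt{\frac{2^{j(k-2)}}N}+\frac{2^{j(k-1)}}N\Big)\lesssim N^{-1/k}.$$
Complementation and reflection handle the other sign. *Q.E.D.*

PROOF OF LEMMA 4.2: Bernstein's inequality and a union bound give
$$\mathbf E\delta\lesssim\sqrt{m\log m/n}+m\log m/n=O\big(\sqrt{H/(n\log H)}\big).$$
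This proves the second claim.

The variable $\mu$ is the $L^2$ norm of the projection of the centered histogram onto the cone of increasing step functions. Thus $\mu^2=\phi((g_m-1)^2)$, and lemma 2.2 gives
$$n\,\mathbf E\mu^2=\sum_{j=1}^m\frac1j-1\sim\log H .$$
Replacing $U_i$ by an independent copy $U_i'$ lowers $\mu$ by at most $|f^*(U_i)-f^*(U_i')|/n$. By the Efron–Stein inequality,
$$\operatorname{Var}\mu\le\frac{\mathbf E\,\phi_n((f^*)^2)+1}n\le\frac{2+\mathbf E\delta}n .$$
The first claim follows from Chebyshev's inequality. *Q.E.D.*

PROOF OF LEMMA 4.3: The calculation does not use monotonicity of $f$, so the substitution $(x,f)\mapsto(1-x,-f)$ lets us assume $\nu(f)\ge0$. Put $D:=1+(K-1)x$ and $w(x):=Kx/D$. Then
$$c:=w(x)-x=(K-1)x(1-x)/D\in[0,\min\{1,K-1\}],$$
$$w(F(x,u))-w(x)=\frac{Kx(1-x)}{D^2}\cdot\frac{f(u)}{1+cf(u)}.$$
Now $f/(1+cf)\ge f-2cf^2$ and $K\ge D$. By hypothesis, the $\nu$-integral of the last display is therefore at least $c/(H-1)$. Hence $T_\nu w-w\ge-\beta c+\rho c/(H-1)=0$, and so $V_\nu\ge w$. Additional bets can only raise $V_\nu$. Evaluate $w(x)-x$ at $x=1/(1+\sqrt K)$. *Q.E.D.*

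PROOF OF THEOREM 4.2: *Part 1.* Lemma 4.1 gives $0\le V-V_\sigma\le\mathscr D(g\phi)+\mathscr D(g'\phi)$. The upper bound follows from (1) and (3) when $\theta$ stays bounded, and is trivial when $\theta\to\infty$.

For the lower bound, offer the bets $\{0\}\cup H^{-1/2}\mathbb A$. Reduce the reward of every nonzero bet to $x-cx(1-x)$, where $c:=\min\{1,\theta\}/2$. The model is monotone, $V(x)=x$, and $V_n(x)\ge x$.

By lemma 4.2, $\rho\sqrt H\mu>c$ with probability tending to one. On this event, the bet $f^*/\sqrt H$ shows that $V_n(x)>x$ for all $x\in(0,1)$. Choosing the zero bet at $x$ would force $V_n(x)=x$, so $\sigma$ bets at every interior state.

Under $\phi$, the resulting state process is a martingale. Started at $1/2$, it satisfies $\mathbf EX_t(1-X_t)\ge\frac14(1-\beta/4)^t$. The loss is therefore at least
$$\frac c4\sum_{t\ge0}\beta\rho^t(1-\beta/4)^t\ge\frac c5\ge\frac{\Lambda(\theta)}{10}.$$

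*Part 2.* Both $\|V-V_n\|$ and $\|V_\sigma-V_n\|$ are at most $H\|T_\phi V_n-T_{\phi_n}V_n\|$. This is at most $H$ times the Kolmogorov distance between $\phi_n$ and $\phi$, which gives the upper bound.

For the lower bound, let $\mathbb X=\{0,1/2,1\}$. The states $0$ and $1$ are absorbing, with rewards $0$ and $1$. At $1/2$, one action pays $1/2$ and moves to $\mathbb 1\{u>1/2\}$. The other pays $1/2-c$ and stays, where $c:=\min\{1/2,H/(20\sqrt n)\}$. The model is monotone and $V(x)=x$.

By the Paley–Zygmund inequality, $\phi_n((1/2,1))\ge1/2+1/(4\sqrt n)$ with probability at least $3/32$. On this event, $V_n(1/2)\ge1/2+\rho/(4\sqrt n)$. In $T_\phi V_n$, moving is then worth $1/2$, while staying is worth at least $1/2-\beta c+\rho^2/(4\sqrt n)>1/2$. The policy stays forever and loses $c$. *Q.E.D.*

PROOF OF THEOREM 6.2: By theorem 6.1, it suffices to estimate $\Delta$. We use boxes that shrink geometrically toward the boundary, a standard device in isotonic regression (see Chatterjee, Guntuboyina and Sen, 2018).

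Let $I_j:=(1-2^{-j},1-2^{-j-1}]$ for $j\ge1$, and $I_j:=(2^{j-2},2^{j-1}]$ for $j\le0$. For $i\in\mathbb Z^k$, put
$$B_i:=I_{i_1}\times\dots\times I_{i_k},\qquad p_i:=\phi(B_i),\qquad Y_i:=\sup_{A\text{ up-set}}|(\nu-\phi)(A\cap B_i)|.$$
Note that $\sum_ip_i^\gamma<\infty$ for every $\gamma>0$.

Take $f\in\mathscr K$ and let $s_i:=\sup_{B_i}|f|\le1$. By monotonicity, $|f|\ge s_i$ throughout one of the two boxes $B_{i\pm(1,\dots,1)}$, each of which has mass at least $2^{-k}p_i$. Hence $\sum_ip_is_i^2\le2^{k+1}\beta$. Integrating over level sets gives $|(\nu-\phi)(f\mathbb 1_{B_i})|\le3s_iY_i$. For any index set $\mathscr I$, the Cauchy–Schwarz inequality now yields
$$\Delta(\nu)\lesssim\Big(\beta\sum_{i\in\mathscr I}\frac{Y_i^2}{p_i}\Big)^{1/2}+\sum_{i\notin\mathscr I}Y_i.\tag{7}$$

*Part 1, upper bound.* We may assume $N:=n^{1/k}\ge\sqrt H$. Let $N_i:=\lfloor\gamma Np_i^{1/4}\rfloor$, where $\gamma=\gamma(k)>0$ is small enough that $\sum_iN_i^k\le n/2$. Let $\mathscr I:=\{i:N_i\ge1\}$.

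For $i\in\mathscr I$, cut $B_i$ into $N_i^k$ congruent boxes and put the mass of each at its center. Put all remaining mass at one further point, in a box outside $\mathscr I$. This mass is at most $(\gamma N)^{-2}\sum_i\sqrt{p_i}\lesssim\sqrt\beta/N$.

An up-set splits at most one small box on each diagonal, so $Y_i\le kp_i/N_i\lesssim p_i^{3/4}/N$ for $i\in\mathscr I$. Thus (7) gives $\Delta\lesssim\sqrt\beta/N$.

*Part 1, lower bound.* Divide $\mathbb U$ into $N^k$ equal cubes, now with $N:=\lceil(2n)^{1/k}\rceil$. On the cube with index $j\in\{1,\dots,N\}^k$, let $h_0:=(j_1+\dots+j_k)/(kN+1)$. Obtain $h_1$ by adding $1/(kN+1)$ on every cube that contains no node.

Both functions are increasing and $[0,1]$-valued. They have the same $\nu$-integral, while their $\phi$-integrals differ by at least $1/(2(kN+1))$. Since $\sqrt\beta(h_l-\phi(h_l))\in\mathscr K$, every realization of the rule has $\Delta\gtrsim\sqrt\beta\,n^{-1/k}$. This also proves the lower bound in part 2.

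*Parts 2 and 3, upper bounds.* Let $\nu=\phi_n$. We may assume $n\ge H$. Let $M$ be the number of draws in $B_i$. Conditional on $M$, their discrepancy within the box is distributed as $Z_M$, and
$$Z_M/2\le nY_i\le Z_M+|M-np_i|.$$
Bounded differences give $\operatorname{Var}Z_N\le N$. When $np_i\ge1$, lemma 2.3 and binomial moment bounds therefore imply
$$(\mathbf EY_i^2)^{1/2}\lesssim\zeta(np_i)/n,\qquad\text{and, if }k=2,\qquad \mathbf EY_i\gtrsim\zeta(np_i)/n.\tag{8}$$
When $np_i<1$, we use $\mathbf EY_i\le2p_i$. Apply (7) with $\mathscr I:=\{i:p_i\ge\beta\}$.

For $k\ge3$, this gives
$$\mathbf E\Delta\lesssim\sqrt\beta\,n^{-1/k}\Big[\Big(\sum_ip_i^{1-2/k}\Big)^{1/2}+\sum_ip_i^{1/2-1/k}\Big],$$
and both series converge.

For $k=2$, we have $|\mathscr I|\lesssim(\log H)^2$ and $\sum_{i\notin\mathscr I}\sqrt{p_i}\lesssim\sqrt\beta\log H$. Hence $\mathbf E\Delta\lesssim\sqrt{\beta/n}\,\log H\,(\log(n+1))^{3/4}$.

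*Part 3, lower bound.* If $n<\max\{H,16\}$, part 1 already gives a positive constant. Otherwise let $J:=\max\{1,\lfloor\frac14\log_2H\rfloor\}$. The boxes with $i\in\{1,\dots,J\}^2$ then satisfy $np_i\ge\sqrt n/4\ge1$.

For $t\in I_j$, put $\ell(t):=\min\{\max\{j,0\},J+1\}$, and let $h_0(u):=2^{(\ell(u_1)+\ell(u_2))/2}$. Given up-sets $A_i$ for $i\in\{1,\dots,J\}^2$, obtain $h$ by multiplying $h_0$ by $\sqrt2$ on each $A_i\cap B_i$.

The function $h$ is increasing, because $h_0$ gains a factor of at least $\sqrt2$ whenever either value of $\ell$ rises. Also $\phi(h^2)\lesssim J^2$ and $0\le h\lesssim\sqrt H$. After centering and division by $CJ\sqrt H$, both $h$ and $h_0$ therefore lie in $\mathscr K$.

Choose the $A_i$ to make every $(\phi_n-\phi)(A_i\cap B_i)$ nearly as large as possible, and then nearly as small as possible. Considering $(\phi_n-\phi)(h-h_0)$ in the two cases gives
$$\Delta\gtrsim\frac S{J\sqrt H},\qquad S:=\sum_{i\in\{1,\dots,J\}^2}2^{(i_1+i_2)/2}Y_i.$$
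By (8) and Minkowski's inequality, both $\mathbf ES$ and $(\mathbf ES^2)^{1/2}$ are of order $J^2n^{-1/2}(\log(n+1))^{3/4}$. The Paley–Zygmund inequality shows that $S\ge\mathbf ES/2$ with probability bounded away from zero. Since $J\asymp\log H$, theorem 6.1 completes the proof. *Q.E.D.*
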